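\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\HK}{\mathcal{H}_K}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\la}{\lambda}
\newcommand{\Lr}{L^r_{\rho_X}}
\DeclareMathOperator{\sgn}{sgn}

\title{\large\textsc{Minimax Learning Rates of Regression with $q$-norm Loss and Threshold}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
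We determine the minimax exponent in $L^r$ for regression with the $q$-norm
loss ($q>1$) under the noise, approximation and capacity conditions of Hu and
Yao. It is larger than their exponent for all values of the parameters, and in
general larger than what optimal excess risk bounds yield through a comparison
theorem. It is attained by an algorithm that compares two functions only where
they differ by more than a threshold, and then iterates over thresholds. On an
explicit range of $r$, the $\epsilon$-insensitive regularization scheme cannot
attain it with any a priori choice of its parameters.
\end{abstract}

\section{Introduction}

This paper is about how fast one can learn the minimizer of the $q$-norm loss
$\psi_q(u)=|u|^q$, $q>1$, with a reproducing kernel. Thresholds entered kernel
regression with Vapnik's insensitive loss \cite{Vapnik}. Xiang, Hu and Zhou
\cite{XHZ} studied them for quantile regression, using a noise condition of
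Steinwart and Christmann \cite{SC11}. Hu and Yao \cite{HY} extended this
analysis to the loss $\psi_q^\epsilon(u)=(|u|-\epsilon)_+^q$. We keep their
assumptions and their measure of error, and find the best possible exponent.

Let $X$ be a compact metric space, $Y=[-\frac12,\frac12]$, and $\rho$ a Borel
probability measure on $Z=X\times Y$ with marginal $\rho_X$ and conditional
distributions $\rho_x$. The {\it generalization error}
$\cE(f)=\int_Z\psi_q(y-f(x))\,d\rho$ is minimized by the function $f_q:X\to Y$
whose value at $x$ is the unique minimizer of $t\mapsto\int|y-t|^qd\rho_x$. We
call this value the {\it centre} of $\rho_x$. A sample
$\z=\{(x_i,y_i)\}_{i=1}^T$, $T\ge3$, is drawn independently from $\rho$. Let
$\HK$ be the reproducing kernel Hilbert space of a Mercer kernel $K$ on $X$, and
$B_R$ its closed ball of radius $R$. The scheme studied in \cite{HY} is
\begin{equation}\label{svm}
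f_\z^\epsilon=\arg\min_{f\in\HK}\Big\{\frac1T\sum_{i=1}^T
\psi_q^\epsilon(f(x_i)-y_i)+\la\|f\|_K^2\Big\},
\end{equation}
followed by a pointwise projection $\pi$. We project onto $Y$. Our statements
about (\ref{svm}) are equally valid for the projection onto $[-1,1]$ used in
\cite{HY}.

The approximation condition is that, for some $0<\beta\le1$ and $\cD_0>0$,
\begin{equation}\label{app}
\cD(\la):=\min_{f\in\HK}\big\{\cE(f)-\cE(f_q)+\la\|f\|_K^2\big\}
\le\cD_0\la^\beta,\qquad\forall\la>0.
\end{equation}
We write $f_\la$ for the minimizer. If $f_q\in\HK$, then (\ref{app}) holds with
$\beta=1$. Our estimator $f_\z$ is defined in (\ref{minmax}) and (\ref{iter})
below. We first state its rate for smooth kernels.

\begin{theorem}\label{smooth}
Let $X\subset\RR^n$, let $K$ be the restriction of a $C^\infty$ Mercer kernel on
$\RR^n$, and let $f_q\in\HK$. For $r>\max\{q,2\}$ and $0<\delta<1$, with
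confidence $1-\delta$,
$$\|f_\z-f_q\|_{\Lr}\le C'\Big(\frac{\log(3/\delta)}T\Big)^{1/r},$$
where $C'$ depends on neither $T$ nor $\delta$.
\end{theorem}

Theorem 1 of \cite{HY} assumes a particular noise density with a parameter
$\varphi>0$, takes $r=q+\varphi+1$, and has the exponent
$\frac1{2(q+\varphi)}$. Theorem \ref{smooth} gives $\frac1{q+\varphi+1}$ and
needs no such density.

The general result uses the other two conditions of \cite{HY}.

\begin{definition}
Let $0<p\le\infty$ and $w>0$. The measure $\rho$ has $p$-average type $w$ with
constant $L$ if there are measurable functions $a:X\to(0,1]$ and
$b:X\to(0,\infty)$ with $\|(ba^w)^{-1}\|_{L^p_{\rho_X}}\le L$ such that, for
$x\in X$ and $0<s\le a(x)$,
\begin{equation}\label{type}
\min\big\{\rho_x([f_q(x),f_q(x)+s]),\ \rho_x([f_q(x)-s,f_q(x)])\big\}
\ge b(x)s^w.
\end{equation}
\end{definition}

The normalization $a\le1$ is also used in the proof of \cite[Theorem 3]{HY}.
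Since $ba^w\le1$, we have $L\ge1$.

\begin{definition}
Let $\mathcal N(B_1,\varepsilon)$ be the least number of closed balls of radius
$\varepsilon$ in $C(X)$ that cover $B_1$. The capacity condition with exponent
$k>0$ is
\begin{equation}\label{cover}
\log\mathcal N(B_1,\varepsilon)\le C_k\varepsilon^{-k},
\qquad\forall\varepsilon>0.
\end{equation}
\end{definition}

Let $\cP$ be the class of measures that satisfy (\ref{app}) and have
$p$-average type $w$ with constant $L$. Put
\begin{gather*}
Q=\max\{q,2\},\qquad d=(2-q-w)_+,\qquad
\gamma=\frac{2\beta}{2\beta+k(1-\beta)},\\
\nu=Q+k\gamma,\qquad \nu_0=\nu-(1+\gamma)d,\qquad\sigma=\frac p{p+1+\gamma},
\end{gather*}
with $\sigma=1$ if $p=\infty$. Note that $d<1$, $\gamma\le1$ and $\nu_0>0$. For
$0<r<\infty$ our exponent is
\begin{equation}\label{Lambda}
\Lambda=\gamma\min\Big\{\frac1{\nu_0},\ \frac{r+dp}{r(\nu+dp)},\ \frac1r\Big\},
\end{equation}
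where the middle entry is omitted if $d=0$ or $p=\infty$. In particular
$\Lambda=\gamma/\max\{r,Q+k\gamma\}$ whenever $q+w\ge2$.

We now define the algorithm. Its threshold acts on the difference of two
candidate functions instead of on a residual. Let $\phi(u)=|u|^{q-1}\sgn u$. For
$f,g:X\to Y$ and $z=(x,y)$ put
$$\ell_\epsilon(f,g;z)=\sgn\big(f(x)-g(x)\big)\,
\phi\Big(\frac{f(x)+g(x)}2-y\Big)\one_{\{|f(x)-g(x)|>6\epsilon\}}.$$
For $1\le l\le T$, take the centres of a smallest cover of $B_{2^l}$ by balls of
radius $\epsilon$ in $C(X)$, and let $\cG_{\epsilon,l}$ be the set of their
projections. On $\cG_\epsilon=\bigcup_l\cG_{\epsilon,l}$ define the penalty
$$\Omega(g)=\min\{l+\log|\cG_{\epsilon,l}|:\ g\in\cG_{\epsilon,l}\}.$$
With $c_0=(q-1)6^{-q}$ and a weight $\tau_\epsilon\ge1$, let
\begin{equation}\label{minmax}
\begin{split}
\Psi(f,g)&=c_0\tau_\epsilon\epsilon\sum_{i=1}^T\ell_\epsilon(f,g;z_i)
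+\Omega(f)-\Omega(g),\\
g_{\z,\epsilon}&\in\arg\min_{f\in\cG_\epsilon}\max_{g\in\cG_\epsilon}\Psi(f,g).
\end{split}
\end{equation}
Finally put $\epsilon_j=2^{-j}$, $F_0=0$, and for $1\le j\le T$
\begin{equation}\label{iter}
F_j=\operatorname{median}\{F_{j-1}-24\epsilon_j,\ g_{\z,\epsilon_j},\
F_{j-1}+24\epsilon_j\},\qquad f_\z=F_T,
\end{equation}
where the median is taken pointwise.

If $d=0$, and in Theorem \ref{smooth}, we take $\tau_\epsilon=1$. The algorithm
then depends only on $q$ and $K$. In general, put
\begin{equation}\label{S}
S=\frac T{\log(3/\delta)},\qquad h_0=S^{-\gamma/\nu_0}.
\end{equation}
If $d>0$, we take $\tau_\epsilon=1$ for $\epsilon<h_0$ and
\begin{equation}\label{tau}
\tau_\epsilon=\max\big\{1,\ L^{-1}\epsilon^{-d}
(h_0/\epsilon)^{\nu_0/(p+1+\gamma)}\big\}\qquad\text{for }\epsilon\ge h_0.
\end{equation}

\begin{theorem}\label{main}
Let $q>1$, $0<r<\infty$, $0<\delta<1$ and $\rho\in\cP$, and assume
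(\ref{cover}). With confidence $1-\delta$,
\begin{equation}\label{rate}
\|f_\z-f_q\|_{\Lr}\le C^*\Big(\frac{\log(3/\delta)}T\Big)^{\Lambda}.
\end{equation}
The right side is to be multiplied by $(\log T)^{1/r}$ if $r=\nu$, or if $d>0$
and $r=\sigma\nu_0$. The constant $C^*$ does not depend on $T$, $\delta$ or
$\rho\in\cP$. If $q+w\ge2$, the noise condition (\ref{type}) is not needed.
\end{theorem}

Theorem 2 of \cite{HY} treats $r=p(q+w)/(p+1)$ and $\la=T^{-\alpha}$. Keeping two
of the entries of the minimum that defines its exponent $\Lambda_{\rm HY}$, we
see that
\begin{equation}\label{HY}
\Lambda_{\rm HY}\le\frac1{q+w}\min\Big\{\alpha\beta,\
\frac{1-k\alpha(1-\beta)/2}{1+k}\Big\}\le\frac\gamma{(q+w)(1+k\gamma)}.
\end{equation}
A stronger benchmark comes from the oracle inequalities of
\cite[Chapter 7]{SC08} and \cite{SHS,SC11}; see \cite{SLS} for a recent
extension to other algorithms. For $k<2$ and the most favourable variance bound,
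they give at best the order $T^{-2\beta/(2\beta+k)}$ for the excess
generalization error, an order that is optimal for least squares. The comparison
theorem of \cite{HY} and the inequality
$\|f-f_q\|_{L^Q_{\rho_X}}^Q\le C(\cE(f)-\cE(f_q))$ for $f:X\to Y$, which follows
from Lemma \ref{comp}, convert this order into the exponent
$$\Lambda_0=\frac{2\beta}{(2\beta+k)\bar r},\qquad
\bar r=\min\{q+w,\max\{r,Q\}\}.$$
We know of no earlier result that exceeds $\Lambda_0$ under the present
assumptions. The bounds in stronger norms of \cite{FS} concern least squares and
use an embedding condition involving $\rho_X$. The $L^2$ rates of \cite{Kal} for
general losses use such a condition too, together with noise that is independent
of the input.

\begin{corollary}\label{better}
Let $r=p(q+w)/(p+1)$. Then $\Lambda>\Lambda_{\rm HY}$ for all values of the
parameters. If $k<2$, then $\Lambda\ge\Lambda_0$, with equality only when
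$\bar r=2$.
\end{corollary}

To state the optimality of $\Lambda$, let $V(\varepsilon)$ be the largest $N$
for which there are $N$ points of $X$ on which every vector of
$[-\varepsilon,\varepsilon]^N$ is interpolated by a function in $B_1$. As $B_1$
is convex and symmetric, this is its fat-shattering dimension. Condition
(\ref{cover}) implies $V(\varepsilon)=O(\varepsilon^{-k})$, and every Mercer
kernel satisfies $V(\varepsilon)\le\varepsilon^{-2}\sup_xK(x,x)$.

\begin{theorem}\label{minimax}
Let $q>1$ and $0<r<\infty$, and let $K$ be any Mercer kernel.

(a) Suppose that $V(\varepsilon)\ge c_k\varepsilon^{-k}$ for some $c_k>0$ and all
small $\varepsilon$, and that $L\ge8\cdot2^{1/p}$. If $q+w\ne2$, there is $c^*>0$
such that for every $T$ and every estimator $\hat f$, some $\rho\in\cP$
satisfies
$$\operatorname{Prob}\big\{\|\hat f-f_q\|_{\Lr}\ge c^*T^{-\Lambda}\big\}
\ge\tfrac1{16}.$$
If $q+w=2$, this holds with $\Lambda+\xi$ in place of $\Lambda$ for every
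$\xi>0$.

(b) If (\ref{cover}) is weakened to $V(\varepsilon)\le C_k\varepsilon^{-k}$, a
variant of $f_\z$ satisfies Theorem \ref{main} with an additional factor
$(\log T)^{2\Lambda}$.
\end{theorem}

\begin{remark}
Thus $\Lambda$ is the minimax exponent over $\cP$ for every kernel with
$V(\varepsilon)\asymp\varepsilon^{-k}$. The Sobolev space $H^m([0,1]^n)$ of
integer order $m>n/2$ satisfies (\ref{cover}) with $k=n/m$ by \cite{BS}, and
disjoint bumps show that it satisfies the hypothesis of (a). Section
\ref{scheme} gives a kernel with both properties for each $k<2$. If $k\ge2$ in
(\ref{cover}), the best exponent valid for all such kernels is (\ref{Lambda})
evaluated at $k=2$: apply (b), and apply (a) with exponents increasing to $2$.
\end{remark}

The change of algorithm cannot be avoided.

\begin{theorem}\label{subopt}
Let $0<k<2$, $r\ge Q$ and $L\ge2$, and suppose that $q\ge2$ or $w\ge1$. Put
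$$\Lambda_1=\Big(\frac\nu\gamma+\frac{k(r-Q)}{2\beta}\Big)^{-1}.$$
Then $\Lambda_1<\Lambda$ if and only if $Q<r<Q+\frac{2k}{2-k}$.

(a) There are a Mercer kernel satisfying (\ref{cover}) and $c^*>0$ such that,
for all large $T$ and all $\la>0$, $\epsilon\ge0$, some $\rho\in\cP$ satisfies
$$\operatorname{Prob}\big\{\|\pi(f_\z^\epsilon)-f_q\|_{\Lr}
\ge c^*T^{-\Lambda_1}\big\}\ge\tfrac18.$$

(b) For $q=2$ the best worst-case exponent of (\ref{svm}) is exactly
$\Lambda_2=\min\{\Lambda,\Lambda_1\}$. Indeed, under (\ref{app}) and
(\ref{cover}), the choice $\epsilon=0$, $\la=T^{-r\Lambda_2/\beta}$ gives
$\EE\|\pi(f_\z^0)-f_2\|_{\Lr}^r\le CT^{-r\Lambda_2}$, with an additional factor
$\log T$ if $r=\frac4{2-k}$.
\end{theorem}

All conditional distributions in our lower bounds have full support in $Y$, so
they also meet the non-degeneracy assumption of \cite{HY}.

\begin{example}
Let $q=\frac32$, $p=\infty$ and $w=\beta=k=1$, so that $r=\frac52$ in \cite{HY}.
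The exponent given there is at most $\frac2{11}$, and $\Lambda_0=\frac4{15}$. No
analysis of (\ref{svm}) can give more than $\Lambda_1=\frac4{13}$. The minimax
rate is $T^{-1/3}$, up to constants.
\end{example}

\begin{remark}
The estimator $f_\z$ is a finite search, and we claim neither computational
efficiency nor sparsity for it. In the critical cases of Theorem \ref{main},
when $q+w=2$, and in Theorem \ref{minimax}(b), we determine the exponent but not
the logarithmic factors.
\end{remark}

Several of our tools are borrowed. Estimation by pairwise tests on a net goes
back to Le Cam and Birg\'e \cite{Birge}. The penalized min-max form
(\ref{minmax}) follows \cite{AC,BBS}; see also \cite{BM} for regression under the
absolute loss. Measuring an estimator by the mass on which it errs by more than
a margin, and bounding that mass from below by shattering, are ideas from
\cite{KS,Simon}. Step (\ref{iter}) is in the spirit of Lepski's method
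\cite{Lepski}, and changes of regime in $r$ are familiar from Besov classes
\cite{DJKP}. The new ingredient is the exponential inequality of Lemma
\ref{expo}, in which uniform errors of size $\epsilon$ cost nothing and the
weight $\tau_\epsilon$ exploits the noise condition.

Below, $C$ and $c$ denote positive constants that depend only on the kernel and
on $q,r,p,w,L,\beta,\cD_0,k,C_k,c_k$.

\section{Comparison and Perturbation Inequalities}

We describe the loss near $f_q(x)$ by one function of the distance. Put
\begin{gather*}
C_{q,x}(t)=\int_Y|y-t|^qd\rho_x,\qquad G_x(t)=\int_Y\phi(t-y)\,d\rho_x,\\
H_x(u)=u\int_Y\big(|y-f_q(x)|+u\big)^{q-2}d\rho_x\quad(u>0),\qquad H_x(0)=0.
\end{gather*}
Then $C_{q,x}'=qG_x$ and $G_x(f_q(x))=0$.

\begin{lemma}\label{comp}
The function $H_x$ is increasing, $H_x(2u)\le2^{Q-1}H_x(u)$, and
$\frac12u^{Q-1}\le H_x(u)\le2^{Q-2}$ for $0\le u\le1$. For $t\in\RR$ and
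$u=|t-f_q(x)|$,
\begin{gather}
4c_0H_x(u)\le\sgn(t-f_q(x))\,G_x(t)\le6qH_x(u),\label{score}\\
C_{q,x}(t)-C_{q,x}(f_q(x))\ge c\,uH_x(u).\label{growth}
\end{gather}
\end{lemma}

\begin{proof}
For $v\ge0$, the derivative of $u(v+u)^{q-2}$ is $(v+u)^{q-3}(v+(q-1)u)>0$. This
gives monotonicity. The other claims about $H_x$ follow from its definition and
$|y-f_q(x)|\le1$.

Let $I$ be an interval of length $u>0$ with an endpoint of modulus $v$. The
increment of $\phi$ over $I$ is $D=(q-1)\int_I|s|^{q-2}ds$. We claim that
$$4c_0\,u(v+u)^{q-2}\le D\le6q\,u(v+u)^{q-2}.$$
Since $|s|\le v+u$ on $I$, the upper bound is clear for $q\ge2$ and the lower
bound for $q<2$. The larger modulus of the two endpoints is at least
$\max\{v,u/2\}\ge(v+u)/3$. Hence $|s|\ge(v+u)/6$ on a quarter of $I$, which gives
the lower bound for $q\ge2$. If $q<2$ and $v\ge2u$, then $|s|\ge(v+u)/3$ on $I$,
which gives the upper bound. If $q<2$ and $v<2u$, then
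$D\le2(v+u)^{q-1}\le6u(v+u)^{q-2}$. This proves the claim.

Apply it to the interval with endpoints $f_q(x)-y$ and $t-y$, and integrate in
$y$, to get (\ref{score}). The left side of (\ref{growth}) is then at least
$4c_0q\int_0^uH_x(s)\,ds\ge2c_0q\,uH_x(u/2)\ge c\,uH_x(u)$.
\end{proof}

Call a weight $\tau$ {\it admissible} for $\epsilon\in(0,1]$ if
$1\le\tau\le1/\epsilon$, and $\tau=1$ in case $q\ge2$. The weights
$\tau_\epsilon$ are admissible. The noise condition serves only to control the
set
$$W=\{x\in X:\ 2H_x(\epsilon)<\tau\epsilon^{Q-1}\}$$
in the following variance-expectation bound.

\begin{lemma}\label{var}
Let $\tau$ be admissible for $\epsilon$. For $t\in Y$ and
$\bar u=\max\{|t-f_q(x)|,\epsilon\}$,
\begin{equation}\label{variance}
\tau\epsilon\int_Y\phi(t-y)^2d\rho_x\le2H_x(\bar u)
+\tau\epsilon^{Q-1}\one_W(x).
\end{equation}
If $\tau=1$, then $W$ is empty. If $d>0$ and (\ref{type}) holds, then
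$W\subset\{ba^w<\tau\epsilon^d\}$.
\end{lemma}

\begin{proof}
If $q\ge2$, then $\phi(t-y)^2\le|t-y|^{q-2}\le(|y-f_q(x)|+\bar u)^{q-2}$ and
$\tau\epsilon\le\bar u$, so (\ref{variance}) holds. If $q<2$, its left side is at
most $\tau\epsilon=\tau\epsilon^{Q-1}$, which is at most $2H_x(\bar u)$ outside
$W$. Lemma \ref{comp} shows that $W$ is empty for $\tau=1$.

Let $d>0$, so that $q<2$. By (\ref{type}), the set $\{|y-f_q(x)|\le\epsilon\}$
has $\rho_x$-measure at least $b\min\{a,\epsilon\}^w\ge ba^w\epsilon^w$. Hence
$2H_x(\epsilon)\ge(2\epsilon)^{q-1}ba^w\epsilon^w\ge ba^w\epsilon^{1-d}$, and the
inclusion follows.
\end{proof}

For $g:X\to Y$ define the approximation error above the threshold,
$$\cA_\epsilon(g)=\epsilon\int_{\{|g-f_q|>2\epsilon\}}
H_x\big(|g(x)-f_q(x)|\big)\,d\rho_X.$$
A uniform perturbation of size $\epsilon$ adds nothing to the next bound. This
is why a net of mesh $\epsilon$ is fine enough.

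\begin{proposition}\label{pert}
For measurable $f:X\to\RR$ and $g:X\to Y$,
$$\cA_\epsilon(g)\le C\big(\cE(f)-\cE(f_q)
+\epsilon\,\rho_X\{|g-\pi(f)|>\epsilon\}\big).$$
\end{proposition}

\begin{proof}
Let $v=|g(x)-f_q(x)|>2\epsilon$ and $u=|f(x)-f_q(x)|$. If
$|g(x)-\pi(f)(x)|\le\epsilon$, then $u\ge v-\epsilon\ge v/2>\epsilon$, and Lemma
\ref{comp} gives
$$\epsilon H_x(v)\le2^{Q-1}uH_x(u)\le
C\big(C_{q,x}(f(x))-C_{q,x}(f_q(x))\big).$$
At the other points use $H_x(v)\le2^{Q-2}$. Now integrate.
\end{proof}

\section{Sample Error and Error Decomposition}

In this section we fix $\epsilon\in(0,1]$ and an admissible weight $\tau$. Put
$\theta=c_0\tau\epsilon\le1$ and $A(f)=\{x:|f(x)-f_q(x)|>8\epsilon\}$.

\begin{lemma}\label{expo}
For all measurable $f,g:X\to Y$,
$$\log\int_Ze^{-\theta\ell_\epsilon(f,g;z)}d\rho\le
-c_0^2\tau^2\epsilon^Q\big(\rho_X(A(f))-2\rho_X(W)\big)
+C\tau\cA_\epsilon(g).$$
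\end{lemma}

\begin{proof}
Fix $x$. Put $v=|g(x)-f_q(x)|$ and
$M(x)=\theta^{-1}\int_Y(e^{-\theta\ell_\epsilon}-1)\,d\rho_x$. We show that
\begin{equation}\label{point}
M(x)\le-2c_0H_x(\epsilon)\one_{A(f)}+(6q+4)H_x(v)\one_{\{v>2\epsilon\}}
+c_0\tau\epsilon^{Q-1}\one_W.
\end{equation}
If $|f(x)-g(x)|\le6\epsilon$, then $M(x)=0$. In this case $x\in A(f)$ forces
$v>2\epsilon$, so the right side is nonnegative.

Otherwise assume $f(x)>g(x)+6\epsilon$; the opposite sign is symmetric. Let $t$
be the midpoint of $f(x)$ and $g(x)$, and $\bar u=\max\{|t-f_q(x)|,\epsilon\}$.
Since $|\theta\ell_\epsilon|\le1$ and $e^{-s}\le1-s+s^2$ for $|s|\le1$,
(\ref{variance}) gives
$$M(x)\le-G_x(t)+2c_0H_x(\bar u)+c_0\tau\epsilon^{Q-1}\one_W.$$
If $t-f_q(x)\ge\epsilon$, then by (\ref{score}) the first two terms add up to at
most $-2c_0H_x(\bar u)\le-2c_0H_x(\epsilon)$, and (\ref{point}) holds. If
$t-f_q(x)<\epsilon$, then $g(x)+3\epsilon<t<f_q(x)+\epsilon$. Hence
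$v>2\epsilon$ and $\bar u\le v$. By (\ref{score}) the first two terms add up to
at most $(6q+2)H_x(v)$, and (\ref{point}) holds because
$H_x(\epsilon)\le H_x(v)$.

By the definition of $W$,
$2H_x(\epsilon)\one_{A(f)}\ge\tau\epsilon^{Q-1}(\one_{A(f)}-\one_W)$. Insert this
in (\ref{point}), multiply by $\theta$, integrate, and use $\log(1+s)\le s$.
\end{proof}

The mass of $A(g_{\z,\epsilon})$ now splits into a noise term, an approximation
error and a sample error.

\begin{proposition}\label{decomp}
Fix $g\in\cG_\epsilon$ and $0<\delta'<1$, and use the weight $\tau$ in
(\ref{minmax}). With confidence $1-\delta'$,
$$\rho_X(A(g_{\z,\epsilon}))\le4\rho_X(W)+\frac C{\tau\epsilon^Q}
\Big(\cA_\epsilon(g)+\frac{\Omega(g)+\log(1/\delta')}{\tau T}\Big).$$
\end{proposition}

\begin{proof}
Put $P(f)=Tc_0^2\tau^2\epsilon^Q\rho_X(A(f))$ and, with $C$ from Lemma
\ref{expo},
$$\Delta=2Tc_0^2\tau^2\epsilon^Q\rho_X(W)+CT\tau\cA_\epsilon(g)
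+\Omega(g)+\log(1/\delta').$$
By Lemma \ref{expo} and independence,
$\EE\exp\{P(f)-\Delta-\Psi(f,g)\}\le\delta'e^{-\Omega(f)}$ for each
$f\in\cG_\epsilon$. Also $\sum_fe^{-\Omega(f)}\le\sum_{l\ge1}e^{-l}<1$. By
Markov's inequality, with confidence $1-\delta'$,
$$\Psi(f,g)\ge P(f)-\Delta\qquad\text{for all }f\in\cG_\epsilon.$$
Since $\Psi$ is antisymmetric and $P\ge0$, on this event
$\max_f\Psi(g,f)\le\Delta$. Therefore
$$P(g_{\z,\epsilon})-\Delta\le\Psi(g_{\z,\epsilon},g)
\le\max_f\Psi(g_{\z,\epsilon},f)\le\max_f\Psi(g,f)\le\Delta.$$
So $P(g_{\z,\epsilon})\le2\Delta$, which is the assertion.
\end{proof}

\section{Total Error by Iteration over Thresholds}

Since $|f_\z-f_q|\le1$, we may assume in proving Theorem \ref{main} that the
number $S\le T$ in (\ref{S}) exceeds a large constant.

\begin{lemma}\label{tail}
Under the assumptions of Theorem \ref{main}, let $h_0\le\epsilon\le\frac12$.
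With confidence $1-\delta\epsilon/2$,
\begin{equation}\label{tailbound}
\rho_X\{|g_{\z,\epsilon}-f_q|>8\epsilon\}\le
C\min\big\{S^{-\gamma}\epsilon^{-\nu},\ (h_0/\epsilon)^{\sigma\nu_0}\big\}.
\end{equation}
\end{lemma}

\begin{proof}
Write $\tau=\tau_\epsilon$, $\Gamma=\tau S\epsilon^k$ and
$$m=\frac{\Gamma^{-\gamma}}{\tau\epsilon^Q}
=\tau^{-1-\gamma}S^{-\gamma}\epsilon^{-\nu}
=(\tau\epsilon^d)^{-1-\gamma}(h_0/\epsilon)^{\nu_0}.$$
If $d=0$, then $m$ equals the minimum in (\ref{tailbound}). If $d>0$, then
(\ref{tau}) gives
$m=\min\{S^{-\gamma}\epsilon^{-\nu},L^{1+\gamma}(h_0/\epsilon)^{\sigma\nu_0}\}$,
and the second entry is the smaller one when $\tau>1$. So it suffices to bound
the left side of (\ref{tailbound}) by $Cm$. We may assume $\Gamma\ge1$, since
otherwise $m\ge1$.

First, $\rho_X(W)\le m$. Indeed, by Lemma \ref{var} the set $W$ is empty if
$\tau=1$. If $\tau>1$ and $p=\infty$, then $\tau\epsilon^d=1/L$ and $W$ is a null
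set. If $\tau>1$ and $p<\infty$, Markov's inequality gives
$\rho_X(W)\le(L\tau\epsilon^d)^p=(h_0/\epsilon)^{\sigma\nu_0}\le m$.

Next take $\la=\Gamma^{-\gamma/\beta}$. The identity
\begin{equation}\label{ident}
\gamma(1-\beta)=2\beta(1-\gamma)/k
\end{equation}
and (\ref{app}) give
$$\cE(f_\la)-\cE(f_q)\le\cD_0\Gamma^{-\gamma},\qquad
\|f_\la\|_K^2\le\cD_0\Gamma^{2(1-\gamma)/k}.$$
Let $l$ be the least positive integer with $f_\la\in B_{2^l}$. Then
$2^{lk}\le C\Gamma^{1-\gamma}$. Since $\Gamma\le S/h_0$, we have
$l\le C\log S\le T$ for large $S$. Choose $g\in\cG_{\epsilon,l}$ with
$\|g-\pi(f_\la)\|_\infty\le\epsilon$. Proposition \ref{pert} gives
$\cA_\epsilon(g)\le C\Gamma^{-\gamma}$, and (\ref{cover}) gives
\begin{equation}\label{pen}
\Omega(g)+\log\frac2{\delta\epsilon}
\le C\Big(\frac{2^l}\epsilon\Big)^k\frac TS\le C\tau T\Gamma^{-\gamma}.
\end{equation}
Now apply Proposition \ref{decomp} with $\delta'=\delta\epsilon/2$.
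\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $J$ be the largest integer with $\epsilon_J\ge h_0$. For large $S$ we have
$1\le J\le C\log S\le T$. Write $g_0=0$, $g_j=g_{\z,\epsilon_j}$ and
$A_j=\{|g_j-f_q|>8\epsilon_j\}$. With confidence $1-\delta$, the bound
(\ref{tailbound}) holds at all of $\epsilon_1,\dots,\epsilon_J$.

Let $0\le j\le J$ and $x\notin A_1\cup\dots\cup A_j$. Then
$|g_i(x)-g_{i-1}(x)|\le24\epsilon_i$ for $1\le i\le j$, so $F_j(x)=g_j(x)$ by
induction. The later steps of (\ref{iter}) move this value by at most
$24\sum_{i>j}\epsilon_i\le24\epsilon_j$. Hence
$|f_\z(x)-f_q(x)|\le32\epsilon_j$. Sorting the points by the first index $j$ with
$x\in A_j$, we obtain
\begin{equation}\label{sum}
\|f_\z-f_q\|_{\Lr}^r\le64^r\Big(h_0^r+\sum_{j=1}^J\epsilon_j^r\rho_X(A_j)\Big).
\end{equation}
By (\ref{tailbound}), each summand is at most $C$ times the value at
$\epsilon_j$ of either of the power functions
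$$U_1(\epsilon)=S^{-\gamma}\epsilon^{r-\nu},\qquad
U_2(\epsilon)=\epsilon^r(h_0/\epsilon)^{\sigma\nu_0}.$$
The sum of a power function over the points $\epsilon_j$ in a subinterval of
$[h_0,1]$ is at most a constant times its larger endpoint value. If the power is
zero, the constant is replaced by $J$.

If $d=0$, use $U_1$ on $[h_0,1]$. If $d>0$ and $p=\infty$, use $U_2$ on
$[h_0,1]$. In both cases the endpoint values are $h_0^r$ and $S^{-\gamma}$. In
the remaining case put $h_1=S^{-\gamma/(\nu+dp)}\in[h_0,1]$, and use $U_2$ on
$[h_0,h_1]$ and $U_1$ on $[h_1,1]$. Since $\nu+dp-\nu_0=d(p+1+\gamma)$, the
endpoint values are
$$U_2(h_0)=h_0^r,\qquad U_2(h_1)=U_1(h_1)=h_1^{r+dp},\qquad U_1(1)=S^{-\gamma}.$$
In every case the largest of these values is $S^{-r\Lambda}$. A zero power occurs
only at the critical values of $r$ named in the theorem. So (\ref{sum}) proves
(\ref{rate}). For $d=0$ we did not use (\ref{type}).
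\end{proof}

\begin{proof}[Proof of Theorem \ref{smooth}]
Condition (\ref{app}) holds with $\beta=1$, so $\gamma=1$. Condition
(\ref{cover}) holds for every $k>0$ by \cite{Zhou}. Choose $k<r-Q$ and apply the
case $d=0$ of Theorem \ref{main}, which needs no noise condition. Then $r>\nu$
and $\Lambda=1/r$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{better}]
We have $r\le\bar r\le q+w$ and
$\Lambda_0=\frac{2\gamma}{(2+k\gamma)\bar r}$, which is larger than the right
side of (\ref{HY}). Clearly $\gamma/r>\Lambda_0$. If $d>0$ and $p<\infty$, then
$\bar r=q+w=2-d$ and
$$\frac{\gamma(r+dp)}{r(\nu+dp)}
=\frac{\gamma(2+dp)}{\bar r(2+k\gamma+dp)}>\Lambda_0.$$
It remains to consider $\gamma/\nu_0$. It is larger than the right side of
(\ref{HY}) because $\nu_0\le q+w+k\gamma<(q+w)(1+k\gamma)$. If $d=0$, then
$\bar r\ge Q$, so $(2+k\gamma)\bar r\ge2\nu_0$, with equality only for
$\bar r=2$. If $d>0$, then $(2+k\gamma)\bar r-2\nu_0=d\gamma(2-k)$, which is
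positive for $k<2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{minimax}(b)]
We use the following result of \cite{ABCH}; see \cite[Theorem 12.8]{AB}. Suppose
a class of functions with values in $[-M,M]$ has fat-shattering dimension at most
$V$ at scale $\varepsilon/4$, where $\varepsilon\le M$. Then on any $N$ points it
has an $\varepsilon$-cover in the maximum norm whose log-cardinality is at most
an absolute constant times $(1+V)\log^2(2NM/\varepsilon)$.

Let $T_1=\lfloor T/2\rfloor$. Redefine $\cG_{\epsilon,l}$ as the projection of a
smallest $\epsilon/2$-net of $B_{2^l}$ for the seminorm
$\max_{i\le T_1}|f(x_i)|$, chosen from a fixed countable dense subset of
$B_{2^l}$. Use only the other observations in (\ref{minmax}), and redefine
$S=T/(\log(3/\delta)\log^2T)$. Proposition \ref{decomp} holds conditionally on
the first $T_1$ observations. In the proof of Lemma \ref{tail} we have
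$2^l/\epsilon\le T^C$. Hence
$\log|\cG_{\epsilon,l}|\le C(2^l/\epsilon)^k\log^2T$, and (\ref{pen}) remains
true. We must only recheck the bound on $\cA_\epsilon(g)$, which we do by
symmetrization as in \cite{AB00}.

Let $s\ge8/T_1$. Consider the event that some $f\in B_{2^l}$ is within
$\epsilon/2$ of $f_\la$ at $x_1,\dots,x_{T_1}$ while
$\rho_X\{|f-f_\la|>\epsilon\}>s$. Given this event, by Chebyshev's inequality,
with probability at least $\frac12$ a second independent sample of $T_1$ inputs
contains at least $sT_1/2$ points with $|f-f_\la|>\epsilon$. Take an
$\epsilon/4$-cover of $B_{2^l}$ on all $2T_1$ points. One of its members is then
within $3\epsilon/4$ of $f_\la$ on the whole first sample, and farther than that
at $sT_1/2$ or more points of the second. Under independent random swaps of
corresponding points, this has probability at most $2^{-sT_1/2}$ for each member.
So the event has probability at most
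$$2\exp\{C(2^l/\epsilon)^k\log^2T\}\,2^{-sT_1/2},$$
which is at most $\delta\epsilon/2$ for $s=C(2^l/\epsilon)^k/S$ with $C$ large.

Outside this event, some $g\in\cG_{\epsilon,l}$, determined by the first $T_1$
inputs, has $\rho_X\{|g-\pi(f_\la)|>\epsilon\}\le s$. Since
$\epsilon s\le s/\tau\le C\Gamma^{-\gamma}$, Proposition \ref{pert} again gives
$\cA_\epsilon(g)\le C\Gamma^{-\gamma}$. Thus (\ref{tailbound}) holds with
confidence $1-\delta\epsilon$, and the proof of Theorem \ref{main} applies with
the new $S$.
\end{proof}

\section{Minimax Lower Bound}\label{lower}

We use Assouad's method \cite[Chapter 2]{Tsybakov}, with one family of measures
for each entry of (\ref{Lambda}). Let $P_0$ be the equal mixture of the point
mass $\delta_0$ and the uniform distribution on $Y$. It has centre $0$ and
satisfies (\ref{type}) with $a=1$ and $b=\frac12$.

\begin{proof}[Proof of Theorem \ref{minimax}(a)]
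Assume first that $q+w\ne2$. Choose a height $t$, a mass $m$ and a weight $\tau$
by one of the rows
$$\begin{array}{lll}
t=T^{-\gamma/\nu_0},&m=1,&\tau=t^{-d};\\[2pt]
t=T^{-\gamma/(\nu+dp)},\quad&m=t^{dp},\quad&\tau=1
\quad(\text{only if }d>0,\ p<\infty);\\[2pt]
t=1,&m=T^{-\gamma},&\tau=1.
\end{array}$$
We take the row for which $mt^r$ is largest, so that $mt^r=T^{-r\Lambda}$. In
each row $m\tau^{1+\gamma}t^\nu=T^{-\gamma}$ and $1\le\tau\le t^{-d}$. Moreover
$m\le(\tau t^d)^p$ if $p<\infty$, and $\tau t^d=1$ if $p=\infty$. With
$\Gamma=\tau Tt^k$ we get $\Gamma^{-\gamma}=m\tau t^Q\le1$. Hence
\begin{equation}\label{N}
N:=\lceil Tm\tau^2t^Q\rceil=\lceil t^{-k}\Gamma^{1-\gamma}\rceil
\le2t^{-k}\Gamma^{1-\gamma}.
\end{equation}
Put $h=\zeta t$, where $\zeta\le\frac14$ is a small positive constant.

\medskip\noindent{\it Step 1: two distributions with centres $\pm h$.}
If $q\ge2$, let $\mu=\delta_0$ and $\alpha=1-t^{q-2}/2$. If $q<2$, let $\mu$ be
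the symmetric distribution on $[-\frac14,\frac14]$ with $\mu([0,s])=(4s)^w/2$,
and let $\alpha=\tau t^d/2\le\frac12$. In both cases $1-\alpha\le t^{Q-2}$. On
$Y$ define
$$P_\pm=\frac\alpha2\big(\mu(\cdot-h)+\mu(\cdot+h)\big)
+(1-\alpha)(1\pm\eta\sgn y)\,dy.$$
Then $\int\phi(h-y)\,dP_+=\frac\alpha2I+(1-\alpha)(I_0-\eta I_1)$, where
$I=\int\phi(2h-y)\,d\mu$ and
\begin{align*}
I_0&=\tfrac1q\big[(\tfrac12+h)^q-(\tfrac12-h)^q\big]\in[0,2h],\\
I_1&=\tfrac1q\big[(\tfrac12+h)^q+(\tfrac12-h)^q-2h^q\big]
\ge\tfrac2q(2^{-q}-4^{-q}).
\end{align*}
For $q\ge2$ we have $I=(2h)^{q-1}$. For $q<2$, (\ref{score}) applied to $\mu$
gives
$$0\le I\le Ch\int_0^{1/4}(y+2h)^{q-2}y^{w-1}dy\le Ch^{1-d}.$$
In the last step we drop $2h$ if $q+w>2$, and substitute $y=hs$ if $q+w<2$.

Choose $\eta$ so that $\int\phi(h-y)\,dP_+=0$. The estimates above give
$0\le\eta\le C\zeta^{1-d}\tau t$. For small $\zeta$ we thus have
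$\eta\le\tau t/2\le\frac12$. Then $P_\pm$ are probability measures with full
support and centres $\pm h$. They satisfy (\ref{type}) with
$ba^w\ge\tau t^d/8$: take $a=1$, $b=\frac14$ if $q\ge2$, and $a=\frac14$,
$b=4^{w-1}\alpha$ if $q<2$. Their Hellinger affinity satisfies
\begin{equation}\label{aff}
\int\sqrt{dP_+dP_-}\ge\alpha+(1-\alpha)\sqrt{1-\eta^2}\ge1-\tfrac14\tau^2t^Q.
\end{equation}
By convexity of the loss,
\begin{equation}\label{zero}
\int(|y|^q-|y\mp h|^q)\,dP_\pm\le qh\Big|\int\phi\,dP_\pm\Big|
\le qh(1-\alpha)\eta\le q\tau t^Q.
\end{equation}

\noindent{\it Step 2: a family in $\cP$.}
By the assumption on $V$, there are points $u_0,\dots,u_N$ on which every vector
of $[-h,h]^{N+1}$ is interpolated by a function of norm at most $ChN^{1/k}$. By
(\ref{N}) this norm is at most $C\zeta\Gamma^{(1-\gamma)/k}$. Let $\rho_X$ give
mass $m/N$ to each of $u_1,\dots,u_N$ and mass $1-m$ to $u_0$. For
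$\omega\in\{\pm\}^N$ let $\rho^\omega$ have conditional distribution
$P_{\omega_i}$ at $u_i$ for $i\ge1$, and $P_0$ elsewhere.

For $p<\infty$ we have
$\int(ba^w)^{-p}d\rho_X\le2^p+8^pm(\tau t^d)^{-p}\le L^p$. For $p=\infty$ we have
$(ba^w)^{-1}\le8\le L$. To bound $\cD(\la)$, try the zero function, using
(\ref{zero}), and the interpolant of $f_q$. By (\ref{ident}) and
$\min\{A,B\}\le A^{1-\beta}B^\beta$,
$$\cD(\la)\le\min\big\{q\Gamma^{-\gamma},\
C\zeta^2\Gamma^{2(1-\gamma)/k}\la\big\}\le C\zeta^{2\beta}\la^\beta.$$
So every $\rho^\omega$ belongs to $\cP$ once $\zeta$ is small.

\medskip\noindent{\it Step 3: testing.}
Let $\omega$ and $\omega'$ differ in one coordinate. By (\ref{N}) and
(\ref{aff}), the affinity of $\rho^\omega$ and $\rho^{\omega'}$ is at least
$1-\frac1{4T}$, so that of their $T$-fold products is at least $\frac34$. By Le
Cam's inequality, the two error probabilities of any test between them add up to
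at least $\frac12(\frac34)^2>\frac14$.

Hence, for uniformly random $\omega$, the fraction of indices $i$ with
$\omega_i\hat f(u_i)\le0$ has mean at least $\frac18$. For some $\omega$ this
fraction is therefore at least $\frac1{16}$ with probability at least
$\frac1{16}$. On that event
$\|\hat f-f_q\|_{\Lr}^r\ge mh^r/16=\zeta^rT^{-r\Lambda}/16$.

Finally let $q+w=2$ and $0<w'<w$. Type $w'$ with functions $(a,b)$ implies type
$w$ with $(a,ba^{w'-w})$ and the same $L$. Apply the case just proved with $w'$
close to $w$, and use the continuity of (\ref{Lambda}) in $d$.
\end{proof}

\section{Rates of the Regularization Scheme}\label{scheme}

In Theorem \ref{subopt} we have $d=0$, so $1/\Lambda=\max\{\nu,r\}/\gamma$. The
inequality $1/\Lambda_1>\nu/\gamma$ means $r>Q$. Since
$\frac1\gamma-\frac k{2\beta}=1-\frac k2$, the inequality $1/\Lambda_1>r/\gamma$
means $(r-Q)(1-\frac k2)<k$. This proves the first assertion of the theorem.

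\begin{proof}[Proof of Theorem \ref{subopt}(a)]
Let $X=\{0\}\cup\{1/i:i\ge1\}$ and $\kappa_i=i^{1-2/k}$. Put
$K(1/i,1/i)=\kappa_i$, and $K=0$ at all other pairs. This is a Mercer kernel with
$\|f\|_K^2=\sum_if(1/i)^2/\kappa_i$. In particular
$V(\varepsilon)\ge\lfloor\varepsilon^{-k}\rfloor$.

To check (\ref{cover}), let $f\in B_1$ and round $f(1/i)/\varepsilon$ towards
zero to an integer $n_i$. With $s=\varepsilon^{-k}$ we have
$\sum_i(i/s)^{2/k-1}n_i^2\le s$. The function
$\vartheta(u)=\log\sum_{n\in\mathbb Z}\exp(-n^2u^{2/k-1})$ is decreasing and
integrable on $(0,\infty)$. The logarithm of the number of such integer sequences
is therefore at most $s+\sum_i\vartheta(i/s)\le s(1+\int_0^\infty\vartheta)$.

For this kernel, $f_\z^\epsilon(1/i)$ minimizes the strictly convex function
\begin{equation}\label{one}
t\longmapsto\sum_{j:\,x_j=1/i}\psi_q^\epsilon(t-y_j)+T\la t^2/\kappa_i.
\end{equation}
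Put $h=T^{-\Lambda_1}$. The definition of $\Lambda_1$ gives
\begin{equation}\label{balance}
(Th^Q)^{2/k}=h^{Q-2-r/\beta}\ge1.
\end{equation}
We distinguish two cases by means of a large constant $C_1$.

\medskip\noindent{\it Case 1: $\epsilon\ge\frac14$ or $\la\ge C_1h^{r/\beta}$.}
Let $m=h^r$, and choose $i$ with
$m^{(1-\beta)/\beta}\le\kappa_i\le2^{2/k}m^{(1-\beta)/\beta}$. For a small
constant $\zeta\le\frac14$ there is a distribution $P$ on $Y$ with full support
and centre $\zeta$, for example a density $1+\eta\sgn y$ as in Section
\ref{lower}. Give mass $1-m$ to the point $0$, with conditional distribution
$P_0$. Give mass $m$ to the point $1/i$, with conditional distribution
$(1-\frac1{4T})\delta_\zeta+\frac1{4T}P$. Then (\ref{type}) holds with $a=1$,
$b=\frac12$, and for all $\la'>0$
$$\cD(\la')\le\min\{q\zeta m,\ \la'\zeta^2/\kappa_i\}\le q\zeta(\la')^\beta.$$
So $\rho\in\cP$ for small $\zeta$.

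With probability at least $\frac14$, the point $1/i$ is drawn at most $2Tm$
times, always with output $\zeta$. Comparing with $t=0$ in (\ref{one}) then gives
$$f_\z^\epsilon(1/i)^2\le2m\kappa_i\psi_q^\epsilon(\zeta)/\la
\le Ch^{r/\beta}\psi_q^\epsilon(\zeta)/\la.$$
The right side vanishes if $\epsilon\ge\frac14$. Otherwise it is at most
$\zeta^2/4$, once $C_1$ is fixed large enough. The error in $\Lr$ is then at
least $\zeta h/2$.

\medskip\noindent{\it Case 2: $\epsilon<\frac14$ and $\la<C_1h^{r/\beta}$.}
Let $N=\lceil Th^Q\rceil\le2Th^Q$, and let $\rho_X$ be uniform on
$\{1/i:i\le N\}$. Put $\chi=h^{q-2}/2$ if $q\ge2$, and $\chi=1$ if $q<2$. Let
every $\rho_x$ be $(1-\chi)\delta_0+\chi\,dy$ on $Y$. Then $f_q=0$ and $\cD=0$.
Condition (\ref{type}) holds with $ba^w=\frac12$: take $a=1$ if $q\ge2$, and
$a=\frac12$ if $q<2$ and $w\ge1$. So $\rho\in\cP$.

Fix $i\le N$ and a small constant $\zeta'>0$. The variables
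$\xi_j=\one_{\{x_j=1/i\}}(\psi_q^\epsilon)'(y_j-\zeta'h)$ are independent,
identically distributed and bounded by $q$. The derivative of (\ref{one}) at
$\zeta'h$ equals $-\sum_j\xi_j+2T\la\zeta'h/\kappa_i$. By (\ref{balance}),
$$T\la/\kappa_i\le(T/N)\la N^{2/k}\le Ch^{-2}.$$
Also $\frac14h^{-2}\le T\chi/N\le h^{-2}$, and
$$|\EE\xi_j|=\frac\chi N\big|\psi_q^\epsilon(\tfrac12-\zeta'h)
-\psi_q^\epsilon(\tfrac12+\zeta'h)\big|\le\frac{2q\zeta'h\chi}N,
\qquad\EE\xi_j^2\ge\frac{c\chi}N,$$
where the last bound comes from the outputs $y\le-\frac38$. For large $T$, the
sum $\sum_j\xi_j$ thus has mean at least $-C\zeta'/h$ and standard deviation at
least $c/h$, with $C$ and $c$ independent of $\zeta'$. By the Berry--Esseen
theorem, the derivative is nonpositive with probability at least
$\frac12-C\zeta'-Ch$. This is at least $\frac14$ for small $\zeta'$ and large
$T$.

So the fraction of indices $i\le N$ with $f_\z^\epsilon(1/i)\ge\zeta'h$ has mean
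at least $\frac14$. It is at least $\frac18$ with probability at least $\frac18$,
and then the error in $\Lr$ is at least $8^{-1/r}\zeta'h$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{subopt}(b)]
We use a leave-one-out argument, as is done for the $L^2$ error in \cite{MR}.
Draw $T+1$ observations. Let $\mathbf K$ be their Gram matrix,
$M=\mathbf K(\mathbf K+T\la I)^{-1}$ and $v_i=f_2(x_i)$. Let $f^{(i)}$ be the
solution of (\ref{svm}) without observation $i$. Adding the pair
$(x_i,f^{(i)}(x_i))$ to the sum of losses does not change this solution, so
$(1-M_{ii})f^{(i)}(x_i)=\sum_{j\ne i}M_{ij}y_j$. Hence
$$(1-M_{ii})\big(f^{(i)}(x_i)-v_i\big)
=(Mv-v)_i+\sum_{j\ne i}M_{ij}(y_j-v_j).$$
The vector $Mv$ is the ridge fit to the data $v$. Comparing it with $f_\la$ gives
$\EE|Mv-v|^2\le(T+1)\cD(\la)$. Since $M^2\le M$, we have
$\sum_jM_{ij}^2\le M_{ii}$. By Hoeffding's inequality, the last sum in the
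display has $r$th absolute moment at most $CM_{ii}^{r/2}$, given the inputs. The
projected error is bounded and $r\ge2$. Treating $M_{ii}\le\frac12$ and
$M_{ii}>\frac12$ separately, we get by exchangeability
\begin{equation}\label{loo}
\EE\|\pi(f_\z^0)-f_2\|_{\Lr}^r\le C\cD(\la)
+\frac CT\,\EE\sum_{i=1}^{T+1}M_{ii}^{r/2}.
\end{equation}

Let $\mathcal I$ be a set of $j$ indices, and let $\mu_1\ge\dots\ge\mu_j$ be the
eigenvalues of the corresponding principal submatrix of $\mathbf K/j$. In the
normalized Euclidean norm, the restriction of $B_1$ to these inputs is an
ellipsoid with semi-axes $\sqrt{\mu_l}$. By comparison of volumes,
$\mathcal N(B_1,\sqrt{\mu_l}/2)\ge2^l$ when $\mu_l>0$. So (\ref{cover}) gives
$\mu_l\le Cl^{-2/k}$. With $K_x=K(x,\cdot)$ we have
$$M_{ii}=\Big\langle K_{x_i},\Big(\sum_lK_{x_l}\otimes K_{x_l}+T\la I\Big)^{-1}
K_{x_i}\Big\rangle_K,$$
and this can only increase if the sum is restricted to $l\in\mathcal I$. As
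$k<2$, it follows that
$$\sum_{i\in\mathcal I}M_{ii}\le\sum_l\frac{j\mu_l}{j\mu_l+T\la}
\le C\Big(\frac j{T\la}\Big)^{k/2}.$$
Put $U=T^{-1}\la^{-k/2}$. The $j$th largest diagonal entry of $M$ is thus at most
$\min\{1,CU(j/T)^{k/2-1}\}$. The last term of (\ref{loo}) is then at most
$$C\int_0^2\min\{1,Us^{k/2-1}\}^{r/2}ds\le CU^{\min\{r/2,\,2/(2-k)\}},$$
with an additional factor $\log T$ if $r=\frac4{2-k}$.

If $r\le\frac4{2-k}$, then $\Lambda_2=\Lambda_1=(2+\frac{kr}{2\beta})^{-1}$ and
$U=T^{-2\Lambda_1}$. If $r>\frac4{2-k}$, then $r>\nu$, $\Lambda_2=\gamma/r$ and
$U=T^{-\gamma(2-k)/2}$. In both cases the power of $U$ above equals
$T^{-r\Lambda_2}=\la^\beta$, and the upper bound follows. Part (a) and the proof
of Theorem \ref{minimax}(a), applied to the kernel of part (a), show that no
larger exponent holds under (\ref{app}) and (\ref{cover}).
\end{proof}

\end{document}
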